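# The optimal interaction radius for image restoration with the Potts model

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlucci and Inoue asked how the quality of Potts-model image restoration depends on the interaction radius $R$. We answer this for the ground-state restoration of smooth-edged pictures. A $q$-level picture on a uniform background is sampled on an $n\times n$ grid with a random sub-pixel offset, and is sent through a flip or Gaussian channel of fixed strength. Its edges are disjoint closed curves of Hölder smoothness $\gamma\in(1,2]$. With the best translation-invariant pair couplings of range $R$, the worst-case expected number of wrong pixels in the ground state has exact order
$$n/R+n^{2/(\gamma+1)}.$$
No method of any kind improves on the second term. A Potts model of radius $R\asymp n^{(\gamma-1)/(\gamma+1)}$ therefore attains the minimax rate, without a logarithmic loss. The couplings are explicit, and the upper bound holds at every temperature below a constant. Equal couplings within the radius do worse. For a disc in the flip channel and $R\le n/8$, their ground state has at best of order $n^{5/7}$ wrong pixels, reached at $R\asymp n^{2/7}$, whereas our couplings give $O(n^{2/3})$.

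## Introduction

Since the work of Geman and Geman [1], a noisy picture has commonly been restored by treating it as a field acting on a ferromagnet. One may output the ground state, which for two gray levels is a minimum cut [2], or round the local magnetization at a positive temperature [3,4]. Carlucci and Inoue [5] formulated the method for $q$ gray levels with the chiral Potts model, including a glassy term that carries parity checks. They analyzed the infinite-range model and simulated the nearest-neighbor one. They singled out the dependence on the interaction radius as an open problem, and they asked for ways of choosing the parameters without seeing the original.

Behind the first question lies a more basic one. The Potts energy contains no model of an edge, since it only counts unequal pairs. How much does it lose against the best conceivable restoration?

The benchmark is known from statistics. With $n^2$ randomly placed samples, an edge of smoothness $\gamma$ can be located up to an area of order $n^{2/(\gamma+1)}$ pixels, and no better [6,7]. For $\gamma>1$ this is far less than one pixel per unit length of edge. On a regular grid, Hall and Raimondo [8] came within a logarithm of the optimal rate by local linear fits, and showed that the arithmetic of the slope matters. Wedgelets [9] and priors on curves [10] are also nearly optimal in related models. All these methods represent the edge explicitly. On the side of pair interactions, Boykov and Kolmogorov [11] showed that large, suitably weighted neighborhoods approximate Euclidean length. We know of no earlier result that gives the restoration error as a function of the radius, or that shows a Potts model to attain the benchmark.

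We find that nothing is lost in order of magnitude, provided the edges are disjoint smooth closed curves and the error is averaged over the offset of the grid. The ground-state error with the best couplings decreases as $n/R$ until it reaches the minimax value $n^{2/(\gamma+1)}$. For edges of bounded curvature this happens at $R\asymp n^{1/3}$. The shape of the interaction matters too. Our couplings are inversely proportional to distance, and they join only pixels with no other pixel on the segment between them. Coupling all pairs within the radius equally flattens the edges along the lattice axes and changes the exponent.

Two ideas make up the proof. First, the surface tension is subtracted by a calibration. Calibrations are known for nonlocal perimeters [12], and our use of a Lipschitz extension of the normal follows the relative energies of [13]. Second, the remaining energy controls the inversions of a configuration in each cell of size $R$. Configurations with a given number of inversions are counted by integer partitions, and the inverse-distance law compensates their Hardy–Ramanujan growth. Each cell along an edge then has bounded free energy, although it holds about $R^2$ spins.

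Section I sets up the model. Section II bounds the error for an arbitrary picture. Section III derives the dependence on the radius for smooth pictures, with matching lower bounds. Section IV treats equal couplings.

## I. The model and the radius problem

Fix $q\ge2$. A *picture* is a function $f:\mathbb R^2\to\mathbb Z_q$ that vanishes outside $[0,n)^2$ and is locally constant off its edge set $\Gamma$. This set is a finite union of compact $C^1$ arcs, meeting only at endpoints, and $f$ takes different values on the two sides of each arc. Let $L$ be the length of $\Gamma$ and $m$ its number of connected components. Let $\Gamma_a$ be the part of $\Gamma$ that borders $\{f=a\}$, with outward unit normal $\nu_a$. Integrals along edges are with respect to arc length.

The original pixels are
$$\xi_i=f(i+\omega),\qquad i\in\mathbb Z^2,$$
where $\omega$ is uniform on $[0,1)^2$. They vanish outside $\Lambda=\{0,\dots,n-1\}^2$. We call $i+\omega$ the position of pixel $i$. The random offset removes a degeneracy: an edge running exactly along a row of sampling points could be bent imperceptibly so as to color that row at will.

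As in [5], the sender transmits $\xi_i$ for each $i\in\Lambda$, and $\xi_i-\xi_j$ for each nearest-neighbor pair $\langle ij\rangle$ in $\Lambda$. The outputs are vectors $\tau_i,J_{ij}\in\mathbb R^{\mathbb Z_q}$, independent given $\xi$. We allow two channels.

- *Flip channel.* With probability $p\in(0,1-1/q)$ the symbol is replaced by a uniformly chosen different one. The output is the indicator vector of the result.
- *Gaussian channel.* The output is the indicator vector of the symbol plus independent centered Gaussian variables of a fixed positive variance. Up to scale, this is the Fourier transform of Eq. (3) of [5].

For spins $\sigma_i\in\mathbb Z_q$, frozen at $0$ outside $\Lambda$, the Hamiltonian is
$$H(\sigma)=\sum_{\{i,j\}}K_{i-j}\,1\{\sigma_i\ne\sigma_j\}-\sum_{i\in\Lambda}\tau_i(\sigma_i)-g\sum_{\langle ij\rangle}J_{ij}(\sigma_i-\sigma_j).\tag{1}$$
The couplings satisfy $K_v=K_{-v}$. They have *range* $R\ge1$ if $K_v=0$ for $|v|>R$. The weight $g\ge0$ of the glassy term is fixed and may be zero. We keep this term on nearest neighbors, so that changing $R$ does not change the transmitted data.

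At temperature $T>0$, brackets denote the average with weight $e^{-H/T}$. Following [5], the restored pixel $\Sigma_i$ is the level whose root of unity is closest to the local magnetization $\langle e^{2\pi\sqrt{-1}\,\sigma_i/q}\rangle$. At $T=0$, $\Sigma$ is any measurably chosen ground state, and brackets denote evaluation at it. We study
$$\mathcal E=\mathbb E\,\#\{i:\Sigma_i\ne\xi_i\},$$
where the expectation is over the noise and the offset. The overlap of [5] is $M=1-\mathcal E/n^2$.

A nonzero lattice vector is *primitive* if its coordinates are coprime. Our couplings are
$$K_v=\begin{cases}\kappa/|v|,& v\text{ primitive and }|v|\le R,\\0,&\text{otherwise},\end{cases}\qquad\kappa=C_0(R+\ln n).\tag{2}$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the numbered constants depend only on $q$, the channel and $g$. We often use
$$\sum_{0<|v|\le R}|v|^{-1}\le8R.\tag{3}$$

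## II. Error bound for an arbitrary picture

**Theorem 1.** *There are constants $T_0,C_0,C_1,C>0$ with the following property. Let $n\ge2$, $R\ge1$ and $\rho=C_1R(R+\ln n)^2$. Given a picture, choose any $(1/\rho)$-Lipschitz fields $w_a:\mathbb R^2\to\mathbb R^2$, and put $\delta_a=|\nu_a-w_a|$ on $\Gamma_a$. With the couplings (2) and any $0\le T\le T_0$,*
$$\mathcal E\le C\Big[1+m+\frac LR+(R+\ln n)\sum_a\int_{\Gamma_a}\big(\delta_a+R^2\delta_a^2\big)\Big].\tag{4}$$

The fields $w_a$ enter only the bound, and the receiver does not use them. Since Sec. IV needs other couplings, we carry out most of the proof for general $K_v\ge0$ of range $R$, and for any $\rho$ satisfying condition (7) below.

### A. Averaging over the noise

For $a\ne\xi_i$, the difference $\tau_i(a)-\tau_i(\xi_i)$ has negative mean and finite exponential moments. The same holds for the bond data. We can therefore fix $T_0,c_0>0$ such that, given $\omega$,
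$$\mathbb E\,e^{[\tau_i(a)-\tau_i(\xi_i)]/T_0}\le e^{-6c_0}\quad(a\ne\xi_i),\qquad\mathbb E\,e^{g[J_{ij}(a)-J_{ij}(\xi_i-\xi_j)]/T_0}\le1\quad(\text{all }a).$$

For $0<T\le T_0$, the Gibbs probability of $\sigma$ is at most
$$\min\{1,e^{-[H(\sigma)-H(\xi)]/T}\}\le e^{-[H(\sigma)-H(\xi)]/T_0}.$$
The last bound also holds at $T=0$.

Let $d(\sigma)$ be the number of wrong pixels in $\sigma$. Put $A_a=\{i:\xi_i=a\}$ and $S_a=\{i:\sigma_i=a\}$. Write $\operatorname{Per}(S)$ for the total coupling between a set $S$ and its complement. The first term of (1) equals $\frac12\sum_a\operatorname{Per}(S_a)$, and $d(\sigma)=\frac12\sum_a|S_a\triangle A_a|$. Dropping the requirement that the sets $S_a$ form a partition gives the Chernoff bound
$$\mathbb E\big[\langle e^{2c_0d}\rangle\mid\omega\big]\le\prod_a\sum_S\exp\Big(-\frac{\operatorname{Per}(S)-\operatorname{Per}(A_a)}{2T_0}-2c_0|S\triangle A_a|\Big).\tag{5}$$
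Here and below $S$ ranges over sets with $S\triangle A_a\subset\Lambda$.

If $\Sigma_i\ne\xi_i$, the magnetization is at distance at least $\sin(\pi/q)$ from the correct root of unity. The Gibbs probability of $\sigma_i\ne\xi_i$ is then at least $\frac12\sin(\pi/q)$. Hence
$$\mathcal E\le C\,\mathbb E\langle d\rangle.\tag{6}$$

### B. Subtracting the surface tension

Fix a level $a$, and omit it from $A_a,w_a,\nu_a,\delta_a$. Let $U$ contain one vector from each pair $\pm u$ of primitive vectors of length at most $R$, with $e_1=(1,0)\in U$. Let $V$ be the set of positive integer multiples of these vectors that have length at most $R$. Each pair of pixels within range is then a unique *bond* $(i,i+v)$ with $v\in V$. Define
$$\hat u=\frac u{|u|},\qquad t_u=\sum_{k\ge1}|ku|K_{ku},\qquad\theta_u=\frac{Dt_u+8R}{\rho},\qquad D=\max\Big\{4,\frac1{c_0T_0}\Big\}.$$
We assume
$$\rho\ge C_2R\Big(R^2+\max_{u\in U}|u|t_u\Big),\qquad C_2=32(D+8).\tag{7}$$
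Then $R|u|\theta_u\le1/32$ for every $u\in U$.

It follows that, for any unit vector $e$,
$$\text{at most one }u\in U\text{ satisfies }|\hat u\cdot e|\le4\theta_u.\tag{8}$$
Indeed, two such vectors would give $1\le|\det(u,u')|\le|u||u'\cdot e|+|u'||u\cdot e|\le1/4$.

Put $\psi(t)=\max\{-1,\min\{1,t\}\}$ and $\chi(t)=\max\{0,\min\{1,4t-2\}\}$. For $v=ku\in V$, define the calibration
$$z_v(i)=\chi\big(|w(i+\omega)|\big)\,\psi\Big(\frac{\hat u\cdot w(i+\omega)}{\theta_u}\Big).$$
It satisfies $|z_v|\le1$ and
$$|z_v(i)-z_v(j)|\le\frac{2|i-j|}{Dt_u+8R}.\tag{9}$$
In particular, it varies by at most $1/4$ over a distance $R$.

With $\nabla_vS(i)=1_S(i)-1_S(i+v)$, define the *excess*
$$X(S)=\sum_i\sum_{v\in V}K_v\big(|\nabla_vS(i)|-z_v(i)\nabla_vS(i)\big).$$
Every bond contributes a nonnegative amount. Summation by parts gives
$$\operatorname{Per}(S)-\operatorname{Per}(A)=X(S)-X(A)+\sum_i(1_S-1_A)(i)\,F(i),\tag{10}$$
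where $F(i)=\sum_{v\in V}K_v[z_v(i)-z_v(i-v)]$.

To bound $F(i)$, write $w=w(i+\omega)$. Since $|v|/\rho\le\theta_u$, the factor $\psi$ has the same value at $i$ and $i-v$ unless $|\hat u\cdot w|\le2\theta_u$. Therefore
$$|z_v(i)-z_v(i-v)|\le\frac{|v|}{\rho\theta_u}\,1\{|w|\ge\tfrac12,\ |\hat u\cdot w|\le2\theta_u\}+\frac{4|v|}{\rho}.$$
By (8) with $e=w/|w|$, the indicator is nonzero for at most one $u$. Using (3) and (7), we obtain
$$|F(i)|\le\frac1D+\frac4\rho\sum_ut_u\le\frac1D+\frac{32}{C_2}\le2c_0T_0.$$

Now insert (10) in (5), and apply Jensen's inequality and (6). With $b=\min\{c_0,1/(2T_0)\}$, the result is
$$\mathcal E\le C\sum_a\mathbb E\big[X(A_a)+\ln Z_a\big],\qquad Z_a=\sum_Se^{-b[X(S)+|S\triangle A_a|]},\tag{11}$$
where the excess for level $a$ is formed with $w_a$.

We next bound the excess of the original picture. Almost surely, the segments joining the positions of coupled pixels cross $\Gamma$ transversally, at finitely many points, and away from the endpoints of arcs.

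Suppose $i\in A$ and $i+v\notin A$. The corresponding segment contains a point $y\in\Gamma_a$ with $\hat u\cdot\nu(y)>0$, and
$$|w(i+\omega)-\nu(y)|\le\delta(y)+\theta_u.$$
If $\hat u\cdot\nu(y)>8\delta(y)+2\theta_u$, then $\delta(y)<1/8$. Hence $|w(i+\omega)|\ge3/4$ and $\hat u\cdot w(i+\omega)\ge\theta_u$, so $z_v(i)=1$ and the bond contributes nothing. Otherwise it contributes at most $2K_v$. A bond entering $A$ is treated in the same way with the signs reversed.

On averaging over $\omega$, the crossings of $\Gamma_a$ by bonds with step $v$ have density $|v\cdot\nu|$ per unit length. This is the Cauchy–Crofton formula. Thus
$$\mathbb E\,X(A)\le2\int_{\Gamma_a}\sum_{u\in U}t_u\,|\hat u\cdot\nu|\;1\{|\hat u\cdot\nu|\le8\delta+2\theta_u\}.\tag{12}$$

### C. Counting inside a cell

Divide $\mathbb Z^2$ into squares with $\lfloor R/2\rfloor+1$ pixels per side. Their intersections with $\Lambda$ are the *cells*, and each has diameter at most $R$. For a cell $Q$, let $X_Q$ be the part of $X$ carried by bonds inside $Q$, and set
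$$Z_Q=\sum_{S\subset Q}\exp\Big(-\frac b2\big[X_Q(S)+|S\triangle(A\cap Q)|\big]\Big).$$

Choose $i_0\in Q$. Order the pixels by increasing $i\cdot w(i_0+\omega)$, breaking ties lexicographically. This order $\prec$ is translation invariant. An *inversion* of $S$ is a pair $i\prec j$ in $Q$ with $i\notin S$ and $j\in S$.

Every inversion contributes at least $\frac34K_{j-i}$ to $X_Q(S)$. Indeed, if $v=j-i\in V$, then $z_v(i_0)\ge0$. By (9), $z_v(i)\ge-1/4$, while $\nabla_vS(i)=-1$. If instead $i-j\in V$, the signs are reversed.

A subset of $Q$ of prescribed size is determined by listing, for each of its elements, the number of earlier pixels outside it. These numbers form a partition of its number $k$ of inversions. There are therefore at most $P(k)$ such subsets with $k$ inversions, where $P$ is the partition function of number theory. We use the standard bounds [14]
$$\sum_{k\ge0}P(k)e^{-xk}\le e^{\pi^2/(6x)}\quad(x>0),\qquad P(k)\le e^{\pi\sqrt{2k/3}}.\tag{13}$$
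The sum over the size of $S$ costs only a constant factor, because $|S\triangle(A\cap Q)|\ge\big||S|-|A\cap Q|\big|$.

Now take the couplings (2), with $C_0=8/b$. The lattice points on the segment joining an inversion lie in $Q$ and are ordered monotonically. Some two consecutive ones thus form an inversion with a primitive step $u$. A line in direction $u$ has at most $R/|u|+1$ pixels in $Q$. So a given primitive inversion is obtained from at most $(R/|u|+1)^2/4\le(R/|u|)^2$ pairs. Summing over the primitive inversions of $S$, we find
$$k\le\sum\Big(\frac R{|u|}\Big)^2\le\Big(\sum\frac R{|u|}\Big)^2,\qquad\text{so}\qquad X_Q(S)\ge\frac34\sum\frac\kappa{|u|}\ge\frac34C_0\sqrt k.$$
Since $\pi\sqrt{2/3}<3$,
$$Z_Q\le C\sum_kP(k)e^{-3\sqrt k}\le C.\tag{14}$$
This bound does not depend on $R$ or on the direction of the edge.

### D. Pixels far from the edges

Call a pixel *far* if its position is at distance greater than $R$ from $\Gamma$. An *edge cell* is a cell containing a pixel that is not far. There are at most $C(m+L/R)$ edge cells.

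A *run* is a maximal horizontal interval of $S\setminus A$, or of $A\setminus S$, that contains a far pixel. The set $S$ is determined by its runs and its restrictions to the edge cells. Each run $I$ has two end bonds, the unit horizontal bonds leaving it. There are two kinds of run.

1. *At least one end bond is cut by $A$.* Then $|I|\ge R$, because $I$ contains a far pixel. Let $h_a$ be the number of unit horizontal bonds cut by $A$. There are at most $2h_a$ possible intervals of each length, and $\mathbb E h_a\le L$.

2. *Neither end bond is cut by $A$.* By maximality, both are cut by $S$, with opposite signs of $\nabla_{e_1}S$. By (9) and $t_{e_1}\ge K_{e_1}$, together they contribute at least $2K_{e_1}-2|I|/D\ge2K_{e_1}-|I|/2$ to $X(S)$. Each of these bonds has only one endpoint in $S\triangle A$, so it belongs to only one run.

In the exponent of $Z_a$, allot one half to the edge cells and the other half to the runs. Summing over cell configurations and sets of runs independently gives
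$$\ln Z_a\le\sum_{\text{edge cells}}\ln Z_Q+2h_a\sum_{l\ge R}e^{-bl/2}+n^2\sum_{l\ge1}e^{-bK_{e_1}-bl/4}.$$
Whenever $K_{e_1}\ge(2/b)\ln n$, it follows that
$$\mathbb E\ln Z_a\le\mathbb E\sum_{\text{edge cells}}\ln Z_Q+C(1+L/R).\tag{15}$$

We can now finish the proof of Theorem 1. For the couplings (2) we have $t_u=\kappa$ for all $u$. Condition (7) holds with $C_1=C_2(1+C_0)$, and $K_{e_1}=\kappa\ge(8/b)\ln n$. By (14) and (15),
$$\mathbb E\ln Z_a\le C(1+m+L/R).$$

A direction contributing to (12) satisfies $|\hat u\cdot\nu|\le4\theta_u$ or $|\hat u\cdot\nu|\le16\delta$. By (8), the first kind contributes at most $C\kappa^2/\rho\le C/R$ per unit length. Distinct directions in $U$ differ by an angle of at least $R^{-2}$, so there are at most $1+CR^2\delta$ of the second kind. These contribute at most $C\kappa(\delta+R^2\delta^2)$ per unit length. Substitution in (11) gives (4). ∎

## III. The optimal radius for smooth pictures

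Fix $1<\gamma\le2$ and $B\ge5$. Let $\mathcal P_\gamma$ be the class of pictures whose edges are disjoint closed $C^1$ curves, with $L\le Bn$ and
$$|\nu_a(y)-\nu_a(y')|\le B\Big(\frac{|y-y'|}n\Big)^{\gamma-1}\qquad\text{for all }a\text{ and all }y,y'\in\Gamma_a.\tag{16}$$
By *the disc* we mean the picture equal to $1$ on the centered disc of radius $n/4$ and to $0$ elsewhere. It belongs to every one of these classes. In this section constants may also depend on $\gamma$ and $B$.

**Theorem 2.** *Let $R_\gamma=c_\gamma n^{(\gamma-1)/(\gamma+1)}$, with $c_\gamma>0$ a small enough constant. For either channel and all large $n$, the following hold.*

*(a) For $1\le R\le R_\gamma$ and $0\le T\le T_0$, the couplings (2) give $\mathcal E\le Cn/R$ for every $f\in\mathcal P_\gamma$.*

*(b) For $1\le R\le(n/(256B))^{1/3}$ and $T=0$, any real couplings of range $R$ give $\mathcal E\ge cn/R$ for every nonconstant $f\in\mathcal P_2$.*

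*(c) Every restoration method, even one that is told $\omega$, has $\mathcal E\ge cn^{2/(\gamma+1)}$ for some $f\in\mathcal P_\gamma$.*

*Consequently, at $T=0$ and for every $R\ge1$,*
$$\inf_{K\text{ of range }R}\ \sup_{f\in\mathcal P_\gamma}\ \mathcal E\ \asymp\ \frac nR+n^{2/(\gamma+1)}.\tag{17}$$
*The couplings (2) of radius $R_\gamma$ attain the minimax rate at every $T\le T_0$.*

For the upper bound in (17), apply (a) with radius $\min\{R,R_\gamma\}$. For the lower bound, use (c), and apply (b) to the disc. Beyond the range of (b) we have $n/R\le Cn^{2/3}$, so (c) suffices. It remains to prove the three parts.

**Proof of (a).** Put $\alpha=\gamma-1$ and $\tilde R=R+\ln n\le2R_\gamma$. Each closed curve has two opposite normals, so by (16) its length is at least $cn$. Thus $m\le C$.

If $\Gamma_a$ is empty, take $w_a=0$. Otherwise define its two coordinates by
$$w_a^j(y)=\inf_{y'\in\Gamma_a}\Big[\nu_a^j(y')+\frac{|y-y'|}{2\rho}\Big].$$
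This field is $(1/\rho)$-Lipschitz, and on $\Gamma_a$
$$0\le\nu_a^j-w_a^j\le\sup_{t\ge0}\Big[B(t/n)^\alpha-\frac t{2\rho}\Big].$$

If $\alpha=1$, a small $c_\gamma$ ensures $\rho\le n/(2B)$, and then $\delta_a=0$. If $\alpha<1$, we use $\rho\le C_1\tilde R^3$ to get
$$\delta_a\le C(\tilde R^3/n)^{\alpha/(1-\alpha)}=C\tilde R^{-2}\big(\tilde R^{2+\alpha}/n^\alpha\big)^{1/(1-\alpha)}\le C\tilde R^{-2}.$$
In both cases the right side of (4) is at most $Cn/R$. ∎

Both lower bounds use directions that are far from orthogonal to every short lattice vector. Put $\eta=1/64$ and
$$G_R=\{e:\ |e|=1,\ |v\cdot e|>4\eta/R\text{ for all }v\in\mathbb Z^2\text{ with }0<|v|\le R\}.$$
A vector $v$ excludes angles of measure at most $8\pi\eta/(R|v|)$. By (3), $G_R$ has angular measure at least $\pi$.

We say that pixel $i$ is *misled towards* $a'\ne\xi_i$ if two conditions hold. First, $\tau_i(a')\ge\tau_i(\xi_i)+1$. Second, replacing $\xi_i$ by $a'$ decreases none of the scores $J$ on the adjacent bonds. Given $\omega$, this event has probability at least $c$ in both channels.

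**Proof of (b).** We first show that at each edge point $y$ there are two tangent open discs of radius $n/(2B)$, one in each adjacent region. Let $e$ be a unit vector with $e\cdot\nu_a(y)=-t<0$. The ray from $y$ in direction $e$ enters $\{f=a\}$. If it returns to $\Gamma$, then $e\cdot\nu_a(y')\ge0$ at the first return point $y'$. By (16), $|y-y'|\ge tn/B$. These segments fill the claimed disc.

Hence, if $|x|\le2R$, the point $y+x$ lies in one of the two discs, at depth at least
$$|x\cdot\nu_a(y)|-4BR^2/n\ \ge\ |x\cdot\nu_a(y)|-\eta/R,\tag{18}$$
provided the right side is positive. The sign of $x\cdot\nu_a(y)$ determines which disc.

Choose a closed edge separating levels $a\ne0$ and $a'$. Consider the set of points
$$y-t\nu_a(y),\qquad y\text{ on this edge},\quad\nu_a(y)\in G_R,\quad0<t\le\eta/R.$$
The normal is $(B/n)$-Lipschitz and takes every direction, so the admissible points $y$ have total length at least $\pi n/B$. The parametrization is injective by the tangent discs, and its Jacobian is at least $1/2$. The set therefore has area at least $cn/R$. Call a pixel *neutral* if its position lies in this set. The expected number of neutral pixels equals this area, and all of them lie in $\Lambda$ because $a\ne0$.

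Let $i$ be neutral and $0<|v|\le R$. By (18), one of the pixels $i\pm v$ has level $a$ and the other has level $a'$. Both are at distance more than $2\eta/R$ from the edge, so neither is neutral. Neutral pixels are thus more than $R$ apart, and at most nine lie within $R$ of any given pixel.

Suppose that a neutral pixel $i$ is misled towards $a'$, and that the ground state equals $\xi$ at all pixels within $R$ of $i$. Change $\sigma_i$ to $a'$. In the first term of (1), the contributions of $v$ and $-v$ cancel. The other terms decrease by at least $1$, which is a contradiction.

So every such pixel has an error within distance $R$. The number of errors is at least one ninth of the number of misled neutral pixels, and (b) follows. ∎

**Proof of (c).** We adapt the classical hypercube construction [6] to the grid. Let $c_1$ be small, $\ell=c_1n^{(\gamma-1)/(\gamma+1)}$ and $N=\lceil n/\ell\rceil$. Fix a nonzero smooth function $0\le\Phi\le1$ supported in $(0,2\pi)$. Replace the boundary of the disc by
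$$r(\varphi)=\frac n4+c_1nN^{-\gamma}\sum_{j=0}^{N-1}\epsilon_j\,\Phi(N\varphi-2\pi j),$$
where the $\epsilon_j\in\{0,1\}$ are independent fair bits. The perturbation of $r/n$ has $C^{1,\gamma-1}$ norm $O(c_1)$, so all these pictures belong to $\mathcal P_\gamma$.

The bit $\epsilon_j$ decides the level of a thin region in the $j$th angular sector. This region has area at least a positive constant, and diameter at most $2\ell$. Its width along any radial direction of the sector is at most
$$c_1nN^{-\gamma}+C\ell^2/n\le Cc_1^3/\ell\le2\eta/\ell.$$
At least half of the sectors contain a direction in $G_{2\ell}$. In such a sector the thin region cannot contain two pixel positions. It therefore contains exactly one with probability equal to its area.

When it does, reveal $\omega$ and all the other bits to the receiver. The bit $\epsilon_j$ affects only that pixel's output and four bond outputs. The two possible laws of these five outputs have total variation distance at most $1-c$. Any method therefore gets this pixel wrong with probability at least $c/2$. Summing over sectors, the average error over the family is at least $cN\ge cn^{2/(\gamma+1)}$. ∎

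Theorem 1 also applies to corners and junctions. Take a fixed picture in the unit square whose edges are $C^2$ arcs meeting at nonzero angles, and magnify it by $n$. Let $R=n^{1/7}$, so that $\rho\asymp R^3$. After deleting edge pieces of total length $O(\rho)$ near the endpoints, each $\nu_a$ is $(1/\rho)$-Lipschitz for large $n$. Extend it by Kirszbraun's theorem and project onto the unit disc. Then (4) gives
$$\mathcal E=O(n/R+R^6)=O(n^{6/7}),$$
with a constant depending on the picture. We do not claim that this exponent is optimal.

## IV. Equal couplings within the radius

The most direct interpolation between the two models of [5] takes $K_v=\lambda$ for all $0<|v|\le R$. For this family the quality first improves with $R$ and then deteriorates.

**Theorem 3.** *Let the picture be the disc, the channel be the flip channel, and $T=0$. For all large $n$ and a small constant $c_2>0$,*
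$$\inf_{\lambda\ge0}\mathcal E\ \asymp\ \frac nR+n^{1/2}R^{3/4}\qquad(1\le R\le c_2n^{1/3}).\tag{19}$$
*For $c_2n^{1/3}\le R\le n/8$, the infimum is at least $cn^{3/4}$. Among radii $R\le n/8$, the least error therefore has order $n^{5/7}$, and this order is attained exactly when $R\asymp n^{2/7}$.*

### A. Upper bound

Use Sec. II with $\rho=n/4$. Let $w_1(y)$ be the displacement of $y$ from the center divided by $\rho$. Let $w_0=-w_1$, and let the other fields vanish. Then every $\delta_a$ is zero. Since $t_u\le\lambda R^2/|u|$, Eq. (12) gives, whenever (7) holds,
$$\mathbb E\,X(A_a)\le Cn\sum_ut_u\theta_u^2\le\frac Cn\sum_u(t_u^3+R^2t_u)\le\frac Cn(\lambda^3R^6+\lambda R^5).\tag{20}$$
Every inversion in a cell now contributes at least $3\lambda/4$. By (13),
$$Z_Q\le Ce^{C/\lambda}.\tag{21}$$

If $R<\ln n$, take $\lambda=(2/b)\ln n$. Condition (7) holds, and (11), (15), (20) and (21) give $\mathcal E\le Cn/R$.

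If $R\ge\ln n$, take $\lambda=\min\{1,n^{1/2}R^{-7/4}\}$. Condition (7) holds for small $c_2$, and $\lambda R^2\ge\ln^2n$. We need a substitute for (15).

Among the cells that are not edge cells, call a cell *heavy* if at least $R^2/4$ pixels of $S\triangle A$ lie within $R$ of it, and *light* otherwise. The number of heavy cells is at most $C|S\triangle A|/R^2$.

Let $i\in S\triangle A$ lie in a light cell. Since $|V|\ge R^2/2$, there are at least $R^2/4$ vectors $v\in V$ for which both $i\pm v$ lie outside $S\triangle A$. The two corresponding bonds are cut by $S$ with opposite signs. By (9), together they contribute at least $\lambda$ to $X(S)$. No bond is counted for two different pixels $i$. Consequently
$$X(S)+|S\triangle A|\ge\frac12\sum_Q\big[X_Q(S)+|(S\triangle A)\cap Q|\big]+cR^2\,\#\{\text{heavy cells}\}+c\lambda R^2\sum_{Q\text{ light}}|(S\triangle A)\cap Q|.$$

In $Z_a$, each cell that is not an edge cell thus contributes a factor of at most
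$$(1+e^{-c\lambda R^2})^{|Q|}+e^{-cR^2}Z_Q\le1+n^{-2}.$$
Here we used (21) and $1/\lambda\le R^2/\ln^2n$. Hence $\ln Z_a\le Cn/(\lambda R)$. By (11) and (20),
$$\mathcal E\le C\Big(\frac n{\lambda R}+\frac{\lambda^3R^6}n+\frac{\lambda R^5}n\Big)\le C\Big(\frac nR+n^{1/2}R^{3/4}\Big).$$

### B. Lower bound

For $R\le n^{2/7}$, the first term of (19) dominates, and Theorem 2(b) applies. Let $n^{2/7}\le R\le n/8$, and put
$$R_*=\min\{R,n^{1/3}\},\qquad s=n^{-1/2}R_*^{3/4}.$$
Then $s\le n^{-1/4}$ and $Rs\ge1$. It suffices to prove $\mathcal E\ge cns$ for every $\lambda\ge0$.

Consider the band of points of the disc within $s$ of its boundary. Let $x$ be uniform in the band, with radial direction $\nu_x$. For $1\le|v|\le2R$, each of the events
$$|v\cdot\nu_x|\le s,\qquad x+v\text{ lies in the band}$$
has probability at most $Cs/|v|$. Indeed, given the distance of $x$ from the center, each confines the cosine of the angle between $v$ and $\nu_x$ to an interval of length at most $2s/|v|$ inside $[-3/4,3/4]$.

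By (3) and Markov's inequality, there is a constant $C_3$ such that, with $k=C_3Rs$, at least half of the band consists of points satisfying
$$\#\{0<|v|\le R:\ |v\cdot\nu_x|\le s\}\le k,\qquad\#\{|v|\le2R:\ x+v\text{ in the band}\}\le k.\tag{22}$$
Call a pixel at such a position *typical*. The expected number of typical pixels misled towards $0$ is at least $cns$.

*Weak coupling: $\lambda\le1/(4k)$.* Let $i$ be typical, with position $x$. If both $x\pm v$ lie in the disc, then $|v\cdot\nu_x|\le s$. So, among the other original pixels within $R$ of $i$, those of level $1$ outnumber those of level $0$ by at most $k$.

Let $d_i$ be the number of ground-state errors within $R$ of $i$. Suppose $i$ is misled towards $0$, and the ground state is correct at $i$ and at its four nearest neighbors. Changing $\sigma_i$ to $0$ then changes $H$ by at most $\lambda(k+2d_i)-1$. This cannot be negative, so $d_i\ge k$.

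By (22), each error is within $R$ of at most $k$ typical pixels. The number of typical pixels with $d_i\ge k$ is therefore at most the number of errors. The remaining misled typical pixels are errors or nearest neighbors of errors. Thus the misled typical pixels number at most six times the errors, and $\mathcal E\ge cns$.

*Strong coupling: $\lambda>1/(4k)$.* Put $W=R_*/s=n^{1/2}R_*^{1/4}$. Then $\lambda R^2\ge cW$ and $\lambda R\ge cn^{1/4}$. For a small constant $\varepsilon$, put $h=\varepsilon^2W^2/n=\varepsilon^2R_*^{1/2}$.

Consider the upper half-plane that cuts a cap of height $h$ from the disc. For large $n$, the cap contains at most $C\varepsilon Wh$ pixels. At least $h/3$ of its rows contain $\varepsilon W/2$ pixels or more.

Suppose the ground state has at most $\varepsilon Wh/24$ errors. It then has at most $C\varepsilon Wh$ nonzero spins in the half-plane. Moreover, at least $h/6$ rows there contain $\varepsilon W/4$ nonzero spins or more. Set all spins in the half-plane to zero. The energy changes as follows.

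- The data terms increase by at most $C\varepsilon Wh$, since the outputs of the flip channel are bounded.
- For a nonhorizontal $v$, the spins on each chain $i+\mathbb Zv$ are eventually zero. Replacing a tail of the chain by zeros cannot increase its number of unequal consecutive pairs.
- All horizontal bonds in the half-plane cease to contribute. In a row with $l$ nonzero spins, the $j$th from the right has at least $\lfloor R\rfloor-j+1$ zero spins within range on its right. That row therefore contributed at least $c\lambda R\min\{R,l\}$.

The last item lowers the energy by at least $ch\min\{\lambda R^2,\lambda R\varepsilon W\}$. For large $n$ this is at least $cWh$, with $c$ independent of $\varepsilon$. For small $\varepsilon$ the total energy decreases, which is a contradiction. The number of errors thus exceeds $\varepsilon Wh/24=\varepsilon^3ns/24$. This completes the proof of Theorem 3. ∎

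## V. Conclusions

For pictures with disjoint smooth closed edges, sampled with a random offset, the radius determines the order of the best ground-state error through (17). Any fixed neighborhood leaves an error proportional to the length of the edges. A radius of order $n^{(\gamma-1)/(\gamma+1)}$ with the couplings (2) gives the best worst-case rate that any method can have. For $q=2$ and $g=0$, one minimum cut computes this restoration [2].

These parameters can be set without seeing the original. They depend only on the grid size, $q$, the channel, $g$ and the smoothness class. The temperature needs no fine tuning, and a nearest-neighbor glassy term of fixed weight affects only the constants.

Equal couplings miss this rate for a geometric reason. Too many of their bonds are parallel to each lattice axis. When they are strong enough to suppress the noise along an edge, they also cut off its extreme caps.

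The lower bounds at a prescribed radius, in Theorems 2(b) and 3, concern ground states only. Thermal averaging might do better at a small radius, although by Theorem 2(c) it cannot improve the minimax rate. This question remains open, as does the exact rate for pictures with corners.
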